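# Hybrid Viscosity Extragradient Scheme for Equilibrium Problems, Fixed-Point Problems and Networks of Variational Inequalities, with an Exact Criterion for the Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity extragradient scheme for a common solution of an equilibrium problem, the fixed-point problems of countably many nonexpansive mappings, and a network of variational inequalities in a real Hilbert space. Each coupling of the network ranges over a class of Lipschitz mappings described by quadratic inequalities. The scheme converges strongly if a common solution exists and the classes satisfy a finite-dimensional condition. For connected, nondegenerate networks this condition is exact. When it fails, there is a bounded convex subset of $\ell^2$ on which no algorithm based on evaluations converges, even weakly, for all uniquely solvable instances. For the general system of two variational inequalities, the condition says that a product of two plane regions lies inside a parabola. This extends the theorem of Dong, Guo and Su (2012), in whose setting the product lies in the unit disc.

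## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection and $\operatorname{Fix}(T)$ for the fixed-point set of $T$. For a bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$, put
$$
\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad 
\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.
$$
We call $A$ *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Given $A,B:C\to H$ and $\lambda,\mu>0$, the *general system of variational inequalities* asks for $(x^*,y^*)\in C\times C$ with
$$
\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad
\langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C. \tag{1.1}
$$
The numbers $\lambda,\mu$ are not step sizes at our disposal, since changing them changes the solutions. The case $A=B$ is due to Verma [3], who also studied relaxed cocoercive mappings [4]. Ceng, Wang and Yao [2] reduced (1.1) to the fixed-point problem for
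$$G=P_C(I-\lambda A)P_C(I-\mu B).$$
This reduction was taken up in [5, 6].

Dong, Guo and Su [1, Theorem 3.1] combined $G$ with an equilibrium problem, a countable nonexpansive family and a $\rho$-contraction with $\rho<1/2$. They obtained strong convergence when $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone and
$$0<\lambda<2\alpha,\qquad 0<\mu<2\beta. \tag{1.2}$$
Later schemes are given by Yazdi and Hashemi Sababe [7] and by Sulaver [8]. The recent theorem in [8] allows every $\rho<1$ and needs no bounded variation of the parameters, but it keeps (1.2), which makes $G$ nonexpansive. The theory of conically averaged mappings [9] gives sufficient conditions for treating compositions with an expansive factor. Product-space formulations of cycles and compositions appear in [10, 11].

We ask which assumptions on $A$, $B$, $\lambda$ and $\mu$ allow a convergent method at all. We consider this question for the larger problem of finding $\mathbf x=(x^1,\dots,x^m)\in C^m$ such that
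$$
\Big\langle\sum_{j=1}^mM_{ij}x^j,\ y-x^i\Big\rangle\ge0\qquad\forall y\in C,\quad i=1,\dots,m, \tag{1.3}
$$
where $M_{ij}:C\to H$. We call (1.3) a *network* and denote its solution set by $\mathrm{Sol}$. System (1.1) is the case
$$m=2,\qquad M_{11}=M_{22}=I,\qquad M_{12}=\lambda A-I,\qquad M_{21}=\mu B-I. \tag{1.4}$$
Each $M_{ij}$ ranges over a class of Lipschitz mappings. A class may combine strong monotonicity, inverse strong monotonicity, relaxed cocoercivity and similar inequalities in any way, and its members need not be monotone.

Under the connectedness and nondegeneracy assumptions (N1)–(N3) below, exactly one of the following holds.

- One choice of weights makes every network in the given classes monotone. Then a viscosity extragradient scheme converges strongly whenever a common solution exists (Theorem 3.1).
- For a suitable $C$, the networks reproduce every Lipschitz variational inequality on a Hilbert ball (Theorem 3.2). Then, in $\ell^2$, no deterministic or randomized evaluation algorithm converges on all uniquely solvable instances (Theorem 3.3).

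For (1.1), the classes of $A$ and $B$ correspond to plane regions $\mathcal G_A$ and $\mathcal G_B$. The first alternative holds exactly when
$$
(1-\lambda\mathcal G_A)(1-\mu\mathcal G_B)\subset\{\xi\in\mathbb C:(\operatorname{Im}\xi)^2\le4(1-\operatorname{Re}\xi)\}. \tag{1.5}
$$
Condition (1.2) confines this product to the unit disc, which lies inside the parabola.

Several ingredients come from earlier work.

- The plane regions are the scaled relative graphs of Ryu, Hannah and Yin [12]. See [13] for their convexity and [14] for their use in feedback systems. The parabola in (1.5) is the inverse of the cardioid that describes compositions of two firmly nonexpansive mappings in that theory.
- Weighted monotonicity goes back to Rosen [15] and is related to diagonal stability [16]. Lemma 2.5 is a separation argument of S-procedure type, as in performance estimation [17].
- The scheme uses Korpelevich's extragradient step [18], Moudafi's viscosity term [19] and the outer step of [1].
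- Theorem 3.3 uses a variant of Kakutani's fixed-point-free mapping [20] and a priority argument of the kind used in computability theory.

To our knowledge, the dichotomy and the resulting exact convergence criteria are new.

## 2. Preliminaries

**Lemma 2.1** (see [21]). *Let $T:C\to C$ be nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.2** (see [22]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\theta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\theta_n\le0$. Then $s_n\to0$.*

We use the following conditions on a bifunction $F$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** (see [23]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $u=T_r^Fx\in C$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and $\operatorname{Fix}(T^F_r)=\mathrm{EP}(F)$.*

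We also need the comparison
$$
\|x-T^F_rx\|\le\|x-T^F_sx\|\le\frac sr\|x-T^F_rx\|\qquad(0<r\le s). \tag{2.1}
$$
To prove it, put $p=x-T_r^Fx$ and $q=x-T_s^Fx$. The two defining inequalities and (A2) give $\langle p-q,p/r-q/s\rangle\le0$. Hence $(\|p\|-\|q\|)(\|p\|/r-\|q\|/s)\le0$, which yields (2.1).

**Lemma 2.4** (see [18, 24]). *Let $M:C\to H$ be monotone and $L$-Lipschitz, with $L\ge1$. Put $R(x)=\|x-P_C(x-Mx)\|$.*

1. *$\mathrm{VI}(C,M)$ is closed and convex. It is nonempty if $C$ is bounded.*
2. *If $x_n\in C$, $x_n\rightharpoonup x$ and $R(x_n)\to0$, then $x\in\mathrm{VI}(C,M)$.*
3. *Let $0<\tau<1/L$, $u\in C$, $\bar u=P_C(u-\tau Mu)$ and $v=P_C(u-\tau M\bar u)$. Then $\|v-u\|\le2\|u-\bar u\|$ and $R(u)\le\|u-\bar u\|/\tau$. For every $p\in\mathrm{VI}(C,M)$,*
$$\|v-p\|^2\le\|u-p\|^2-(1-\tau^2L^2)\|u-\bar u\|^2.$$

*Proof.* Part 1 is classical [24, Chapter III]. In part 2, the characterization of $P_C$ gives $\liminf\langle Mx_n,y-x_n\rangle\ge0$ for each $y\in C$. Monotonicity then gives $\langle My,y-x\rangle\ge0$, and Minty's lemma applies.

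In part 3, we have $\|v-\bar u\|\le\tau L\|u-\bar u\|$, which gives the first bound. The second bound is (2.1) for the bifunction $(x,y)\mapsto\langle Mu,y-x\rangle$. Finally, $\langle M\bar u,p-\bar u\rangle\le0$, so
$$
\begin{aligned}
\|v-p\|^2&\le\|u-p\|^2-\|u-v\|^2+2\tau\langle M\bar u,\bar u-v\rangle\\
&\le\|u-p\|^2-\|u-\bar u\|^2-\|\bar u-v\|^2+2\tau L\|u-\bar u\|\|v-\bar u\|.
\end{aligned}
$$
Completing the square gives the last inequality. $\square$

We now describe the classes. A *profile* is a nonempty compact convex set $S\subset\{(a,b)\in\mathbb R^2:b\ge a^2\}$. A pair $(d,h)$ of vectors in a real Hilbert space is *$S$-admissible* if
$$(\langle d,h\rangle,\|h\|^2)\in\|d\|^2S.$$
A mapping $A$ *has profile $S$* if $(x-y,Ax-Ay)$ is $S$-admissible for all $x,y\in C$. Such a mapping is Lipschitz. The following inequalities, together with $b\ge a^2$, define the usual classes.

| Class | Inequalities |
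|---|---|
| $\alpha$-inverse-strongly monotone | $a\ge\alpha b$ |
| $\eta$-strongly monotone and $L$-Lipschitz | $a\ge\eta,\ b\le L^2$ |
| relaxed $(\gamma,r)$-cocoercive and $L$-Lipschitz | $a\ge r-\gamma b,\ b\le L^2$ |
| $cI$ plus a constant | $(a,b)=(c,c^2)$ |

A profile is *scalar* if it is of the last kind, and *solid* if it has nonempty interior in $\mathbb R^2$. Its plane region is
$$\mathcal G(S)=\{\zeta\in\mathbb C:(\operatorname{Re}\zeta,|\zeta|^2)\in S\}.$$
This region is symmetric about the real axis. In $\mathbb C=\mathbb R^2$, the pair $(d,\zeta d)$ is admissible for every $\zeta\in\mathcal G(S)$. By the convexity of $S$, an orthogonal direct sum of admissible pairs is admissible. Passing from $A$ to $\lambda A-I$ changes the profile by the affine bijection $(a,b)\mapsto(\lambda a-1,\lambda^2b-2\lambda a+1)$, which preserves both scalar and solid profiles.

Fix profiles $S_{ij}$ for $1\le i,j\le m$. A *configuration* is a family of vectors $d_j,h_{ij}$ in some real Hilbert space such that every $(d_j,h_{ij})$ is $S_{ij}$-admissible. Its *support* is $\{i:d_i\ne0\}$, and its *values* are
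$$\nu_i=\Big\langle\sum_jh_{ij},d_i\Big\rangle.$$
An *obstruction* is a configuration with nonempty support such that $\nu_i<0$ for every $i$ in the support. We consider the condition

**(W)** there are $w_1,\dots,w_m>0$ such that $\sum_iw_i\nu_i\ge0$ for every configuration.

This is a finite-dimensional condition, because a configuration enters only through the Gram matrix of $m+m^2$ vectors.

The *graph* of the profiles has an arrow $j\to i$ whenever $i\ne j$ and $S_{ij}\ne\{(0,0)\}$. For the converse results we use the following assumptions.

- (N1) Each $S_{ij}$ is scalar or solid, and each $S_{ii}$ contains a point with $a>0$.
- (N2) Every directed cycle of the graph contains an arrow whose profile is solid.
- (N3) The graph is strongly connected.

**Lemma 2.5.** *Under (N3), condition (W) holds if and only if there is no obstruction.*

*Proof.* Clearly (W) excludes obstructions. Conversely, suppose that there is none. By scaling and by taking orthogonal direct sums, we see that the vectors $(\nu_1,\dots,\nu_m)$ form a convex cone. This cone misses the open negative orthant. Separation gives $w\ge0$, $w\ne0$, with $\sum w_i\nu_i\ge0$ for every configuration.

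Suppose that some weight vanishes. By (N3), there is an arrow $j\to i$ with $w_j=0<w_i$. Choose $\zeta_{kl}\in\mathcal G(S_{kl})$ for all $k,l$, with $\zeta_{ij}\ne0$. In $\mathbb C$, take $d_j=t>0$, $d_i=-\zeta_{ij}$, all other $d_l=0$, and $h_{kl}=\zeta_{kl}d_l$. Then
$$\sum_kw_k\nu_k=w_i|\zeta_{ij}|^2(\operatorname{Re}\zeta_{ii}-t),$$
which is negative for large $t$. This contradiction shows that all the weights are positive. $\square$

**Lemma 2.6.** *Let $S_A,S_B$ be profiles for $A,B$. Put $\mathcal Z_A=1-\lambda\mathcal G(S_A)$ and $\mathcal Z_B=1-\mu\mathcal G(S_B)$. The profiles induced by (1.4) satisfy (W) if and only if*
$$|z_Az_B|+\operatorname{Re}(z_Az_B)\le2\qquad\forall z_A\in\mathcal Z_A,\ z_B\in\mathcal Z_B, \tag{2.2}$$
*which is condition (1.5). The weights $(1,w)$ satisfy (W) if and only if $|z_A+wz_B|\le2\sqrt w$ for all such $z_A,z_B$.*

*Proof.* With $k_A=-h_{12}$ and $k_B=-h_{21}$, the values are
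$$\nu_1=\|d_1\|^2-\langle k_A,d_1\rangle,\qquad \nu_2=\|d_2\|^2-\langle k_B,d_2\rangle.$$
Both are nonnegative if $d_1=0$ or $d_2=0$. Otherwise, let $\phi\in[0,\pi]$ be the angle between $d_1$ and $d_2$. Decompose $k_A$ along $d_2$ and $k_B$ along $d_1$. This gives $z_A\in\mathcal Z_A$ and $z_B\in\mathcal Z_B$, with nonnegative imaginary parts, such that
$$
\nu_1\ge\|d_1\|^2-\gamma_A\|d_1\|\|d_2\|,\qquad \nu_2\ge\|d_2\|^2-\gamma_B\|d_1\|\|d_2\|, \tag{2.3}
$$
where $\gamma_A=\operatorname{Re}(z_Ae^{-i\phi})$ and $\gamma_B=\operatorname{Re}(z_Be^{-i\phi})$.

Conversely, take any $z_A\in\mathcal Z_A$, $z_B\in\mathcal Z_B$, $\phi\in\mathbb R$ and $\kappa>0$. Equality holds in (2.3) for the plane configuration
$$d_1=\kappa e^{i\phi},\qquad d_2=1,\qquad k_A=z_A,\qquad k_B=\bar z_Bd_1.$$
Hence an obstruction exists exactly when $\gamma_A,\gamma_B>0$ and $\gamma_A\gamma_B>1$ for some $z_A,z_B,\phi$. Replacing $\phi$ by $\phi+\pi$ changes both signs, and
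$$2\max_\phi\gamma_A\gamma_B=|z_Az_B|+\operatorname{Re}(z_A\bar z_B). \tag{2.4}$$
Since $\mathcal Z_B$ is symmetric, the absence of obstructions is equivalent to (2.2). If neither $\mathcal Z_A$ nor $\mathcal Z_B$ is $\{0\}$, Lemma 2.5 gives the first assertion.

By (2.3) and its equality case, the weights $(1,w)$ satisfy (W) exactly when $\gamma_A+w\gamma_B\le2\sqrt w$ always holds. Maximizing over $\phi$ gives the second assertion. This also settles the case in which one of the two regions is $\{0\}$, because a sufficiently small or sufficiently large $w$ then works. $\square$

## 3. Main Results

Assume (W), and give $H^m$ the inner product $\sum_iw_i\langle x^i,y^i\rangle$. The projection $\mathbf P$ onto $C^m$ acts componentwise. Put $(\mathbf M\mathbf x)^i=\sum_jM_{ij}x^j$, and let $L\ge1$ be a Lipschitz constant of $\mathbf M$.

Fix $k\in\{1,\dots,m\}$ such that
$$S_{ii}=\{(1,1)\}\quad\text{and}\quad S_{ij}=\{(0,0)\}\qquad\text{whenever } k<i\le m \text{ and } j>i. \tag{3.1}$$
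The choice $k=m$ is always allowed, and $k=1$ is allowed for (1.1). We write $\mathbf x=(x,z)$ with $x\in K:=C^k$ and $z\in C^{m-k}$, and we use the induced inner product on $H^k$. Let $\Gamma\subset K$ be the set of $x$-parts of the solutions of (1.3).

**Theorem 3.1.** *Let each $M_{ij}$ have profile $S_{ij}$, and assume (W) and (3.1). Let $F:K\times K\to\mathbb R$ satisfy (A1)–(A4). Let $T_1,T_2,\ldots:K\to K$ be nonexpansive, and let $f:K\to K$ be a contraction with coefficient $\rho\in[0,1)$. Suppose that*
$$\Omega=\bigcap_i\operatorname{Fix}(T_i)\cap\mathrm{EP}(F)\cap\Gamma\neq\emptyset.$$
*Choose $\tau\in(0,1/L)$ and $\mathbf x_1=(x_1,z_1)\in C^m$, and define*
$$
\begin{aligned}
u_n&=T^F_{r_n}x_n,\qquad \mathbf u_n=(u_n,z_n),\\
\bar{\mathbf u}_n&=\mathbf P(\mathbf u_n-\tau\mathbf M\mathbf u_n),\\
\mathbf v_n&=(v_n,q_n)=\mathbf P(\mathbf u_n-\tau\mathbf M\bar{\mathbf u}_n),\\
y_n&=\alpha_nf(x_n)+(1-\alpha_n)v_n,\\
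x_{n+1}&=\beta_nx_n+\sigma_n\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_iy_n+(1-\beta_n)(1-\sigma_n)v_n,\\
z_{n+1}&=\beta_nz_n+(1-\beta_n)q_n.
\end{aligned}\tag{3.2}
$$
*Assume that*

- (i) *$1=\beta_0>\beta_1>\cdots$ and $\beta_\infty:=\lim\beta_n>0$;*
- (ii) *$\alpha_n,\sigma_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n\sigma_n=\infty$;*
- (iii) *$r:=\inf r_n>0$.*

*Then $\mathbf x_n=(x_n,z_n)$ converges strongly to the solution $\mathbf x^*=(x^*,z^*)$ of (1.3) determined by $x^*=P_\Omega f(x^*)$.*

*Proof.* We proceed in five steps.

*Step 1. The point $\mathbf x^*$ is well defined.*

The increments of the $M_{ij}$ between two points of $C^m$ form a configuration. Thus (W) shows that $\mathbf M$ is monotone. Also $\mathrm{Sol}=\mathrm{VI}(C^m,\mathbf M)$, so this set is closed and convex.

Put $R(\mathbf x)=\|\mathbf x-\mathbf P(\mathbf x-\mathbf M\mathbf x)\|$. For $i>k$, condition (3.1) shows that the $i$th component of $\mathbf P(\mathbf x-\mathbf M\mathbf x)$ is a Lipschitz function of $x^1,\dots,x^{i-1}$ alone. Induction on $i$ therefore gives a constant $\kappa$ such that
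$$\|\mathbf x-\mathbf p\|\le\kappa\big(\|x-p\|+R(\mathbf x)\big) \tag{3.3}$$
for all $\mathbf x=(x,z)\in C^m$ and all $\mathbf p\in\mathrm{Sol}$ with $x$-part $p$.

Consequently, the linear map $\mathbf x\mapsto x$ is bi-Lipschitz from $\mathrm{Sol}$ onto $\Gamma$. So $\Gamma$ is closed and convex, and the same holds for $\Omega$. The contraction $P_\Omega f$ has a unique fixed point $x^*$, which is the $x$-part of exactly one $\mathbf x^*\in\mathrm{Sol}$.

*Step 2. A one-step inequality.*

Put $\chi=f(x^*)-x^*$, $\delta=1-\rho$, $c=1-\tau^2L^2$ and $\omega_i=\beta_{i-1}-\beta_i$. Also put
$$
s_n=\|\mathbf x_n-\mathbf x^*\|^2,\qquad \xi_n=\|v_n-x^*\|,\qquad e_n^2=\|x_n-u_n\|^2+\|\mathbf u_n-\bar{\mathbf u}_n\|^2.
$$
The function $R$ is $(2+L)$-Lipschitz. Lemmas 2.3 and 2.4 therefore give
$$
\|\mathbf v_n-\mathbf x^*\|^2\le s_n-ce_n^2,\qquad\|\mathbf v_n-\mathbf x_n\|\le3e_n,\qquad R(\mathbf x_n)\le(2+L+\tau^{-1})e_n. \tag{3.4}
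$$
By (3.3) and (3.4), there is $\kappa_1\ge1$ with
$$s_n\le\kappa_1(\xi_n^2+e_n^2). \tag{3.5}$$

The point $\mathbf x_{n+1}$ is a convex combination of $\mathbf x_n$, the points $(T_iy_n,q_n)$ with $i\le n$, and $\mathbf v_n$. The coefficients are $\beta_n$, $\sigma_n\omega_i$ and $(1-\beta_n)(1-\sigma_n)$, respectively. The identity for the squared norm of a convex combination and (3.4) yield
$$
\begin{aligned}
s_{n+1}\le{}&s_n-(1-\beta_n)ce_n^2+\sigma_n(1-\beta_n)\big(\|y_n-x^*\|^2-\xi_n^2\big)\\
&-\beta_n\sigma_n\sum_{i=1}^n\omega_i\|x_n-T_iy_n\|^2.
\end{aligned}\tag{3.6}
$$

Since $\|f(x_n)-f(x^*)\|\le\rho\xi_n+3e_n$, we have
$$
\begin{aligned}
\langle f(x_n)-v_n,v_n-x^*\rangle&\le-\delta\xi_n^2+3e_n\xi_n+\langle\chi,v_n-x^*\rangle,\\
\|f(x_n)-v_n\|^2&\le12\xi_n^2+27e_n^2+3\|\chi\|^2.
\end{aligned}
$$
Take $n$ so large that $\alpha_n\le c\delta/42$, and put $\eta=\delta/\kappa_1$. Expand $y_n=v_n+\alpha_n(f(x_n)-v_n)$. Using $6e_n\xi_n\le\delta\xi_n^2/2+18e_n^2/\delta$ and (3.5), we obtain
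$$
\|y_n-x^*\|^2-\xi_n^2\le\alpha_n\Big[-\eta s_n+\frac{21}{\delta}e_n^2+2\langle\chi,v_n-x^*\rangle+3\alpha_n\|\chi\|^2\Big]. \tag{3.7}
$$

Define
$$
\begin{gathered}
\gamma_n=\alpha_n\sigma_n(1-\beta_n),\qquad 
\Delta_n=\frac c2e_n^2+\beta_\infty\sum_{i=1}^n\omega_i\|x_n-T_iy_n\|^2,\\
\theta_n=2\langle\chi,v_n-x^*\rangle+3\alpha_n\|\chi\|^2-\frac{\Delta_n}{\alpha_n+1/n}.
\end{gathered}
$$
We have $21\alpha_n/\delta\le c/2$ and $\sigma_n(1-\beta_n)\ge\gamma_n/(\alpha_n+1/n)$. Hence (3.6) and (3.7) give, for all large $n$,
$$s_{n+1}\le(1-\eta\gamma_n)s_n+\gamma_n\theta_n. \tag{3.8}$$

*Step 3. The sequence $\{\mathbf x_n\}$ is bounded.*

Since $\xi_n^2\le s_n$, we have $\theta_n\le\eta s_n/2+\kappa_2$, where $\kappa_2=(2/\eta+3)\|\chi\|^2$. Thus (3.8) gives $s_{n+1}\le\max\{s_n,2\kappa_2/\eta\}$ for large $n$.

*Step 4. $\limsup\theta_n\le0$.*

Suppose that $\theta_n\ge\varepsilon>0$ along a subsequence. We may assume that $\mathbf x_n\rightharpoonup\tilde{\mathbf x}=(\tilde x,\tilde z)$ along it. All limits in this step refer to this subsequence.

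By Step 3, $\Delta_n/(\alpha_n+1/n)$ is bounded, so $\Delta_n\to0$. Hence $e_n\to0$, and $x_n-T_iy_n\to0$ for every fixed $i$. By (3.4) and Lemma 2.4, $\tilde{\mathbf x}\in\mathrm{Sol}$.

Next, $y_n-x_n\to0$, so $x_n-T_ix_n\to0$. By (2.1), $\|x_n-T^F_rx_n\|\le e_n\to0$. Lemma 2.1 now gives $\tilde x\in\Omega$. Since $v_n\rightharpoonup\tilde x$,
$$\limsup\theta_n\le2\langle f(x^*)-x^*,\tilde x-x^*\rangle\le0,$$
which is a contradiction.

*Step 5. $\mathbf x_n\to\mathbf x^*$.*

We have $\sum\gamma_n\ge(1-\beta_1)\sum\alpha_n\sigma_n=\infty$. Lemma 2.2, applied to (3.8), gives $s_n\to0$. $\square$

The next two theorems describe what happens when there is an obstruction.

**Theorem 3.2.** *Assume (N1) and (N2), and suppose that an obstruction exists. Let $D$ be the closed unit ball of a real Hilbert space $Z$. Then there exist*

- *an integer $p$ and a nonempty bounded closed convex set $C\subset H=Z^p\oplus\mathbb R^p$,*
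- *a nonempty set $J\subset\{1,\dots,m\}$ and affine maps $E_i:Z\to H$, which are similarities for $i\in J$ and constant for $i\notin J$,*
- *a Lipschitz map $\pi:H\to D$,*

*with the following property. To every $1$-Lipschitz map $g:D\to Z$ with $\sup\|g\|\le1$ there corresponds a network on $C$, with profiles $S_{ij}$, for which*
$$\mathrm{Sol}=\{(E_1t,\dots,E_mt):t\in\mathrm{VI}(D,g)\}. \tag{3.9}$$
*The values $M_{ij}x$ depend on $g$ only through $g(\pi x)$.*

Every Lipschitz map on $D$ meets the bounds on $g$ after multiplication by a positive constant, and this does not change $\mathrm{VI}(D,g)$.

*Proof.* Choose an obstruction $(d_j,h_{ij})$ whose support $J$ is minimal under inclusion. We may assume that its vectors lie in $\mathbb C^n$, regarded as a real space. Put $Q_{ij}=\langle h_{ij},d_i\rangle$.

*Step 1. There are $i_0,j_0\in J$ such that $S_{i_0j_0}$ is solid.*

Otherwise, by (N2), the graph restricted to $J$ has no directed cycle. Some $i\in J$ then receives no arrow from $J$. Since $S_{ii}$ is scalar, (N1) gives $\nu_i=\langle h_{ii},d_i\rangle>0$, which is a contradiction.

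*Step 2. The obstruction can be made neutral and moved into the interior of the solid profiles.*

By (N1), we can choose $\zeta_{ij}\in\mathcal G(S_{ij})$ with $\operatorname{Re}\zeta_{ii}>0$, such that $(\operatorname{Re}\zeta_{ij},|\zeta_{ij}|^2)$ is interior to $S_{ij}$ whenever this profile is solid. Let $X=\mathbb C^n\oplus\mathbb C^m\cong\mathbb R^p$, and let $\epsilon_1,\dots,\epsilon_m$ be the unit vectors of the second summand. Put
$$
\varrho_j=\Big(\frac{-\nu_j}{\operatorname{Re}\zeta_{jj}}\Big)^{1/2},\qquad
\tilde d_j=d_j+\varrho_j\epsilon_j,\qquad
\tilde h_{ij}=h_{ij}+\varrho_j\zeta_{ij}\epsilon_j.
$$
These vectors vanish for $j\notin J$, and $\varrho_j>0$ for $j\in J$. Moreover,
$$
\tilde Q_{ij}:=\langle\tilde h_{ij},\tilde d_i\rangle=Q_{ij}-\delta_{ij}\nu_i,\qquad\sum_{j\in J}\tilde Q_{ij}=0\quad(i\in J). \tag{3.10}
$$

For $j\in J$, put
$$(a_{ij},b_{ij})=\|\tilde d_j\|^{-2}\big(\langle\tilde d_j,\tilde h_{ij}\rangle,\|\tilde h_{ij}\|^2\big).$$
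This is a convex combination of a point of $S_{ij}$ and $(\operatorname{Re}\zeta_{ij},|\zeta_{ij}|^2)$, with positive weight on the latter. For $j\notin J$, put $(a_{ij},b_{ij})=(\operatorname{Re}\zeta_{ij},|\zeta_{ij}|^2)$. In both cases the point belongs to $S_{ij}$, and it is interior when $S_{ij}$ is solid.

Since $p$ is even, there is a skew-symmetric orthogonal matrix $U_{ij}$ such that
$$K_{ij}=a_{ij}I+(b_{ij}-a_{ij}^2)^{1/2}U_{ij}$$
satisfies $K_{ij}\tilde d_j=\tilde h_{ij}$. Let $K_{ij}$ act as a matrix on both summands of $H=Z^p\oplus\mathbb R^p$. Then
$$(\langle x,K_{ij}x\rangle,\|K_{ij}x\|^2)=\|x\|^2(a_{ij},b_{ij})\qquad\forall x\in H. \tag{3.11}$$

*Step 3. Construction of the network.*

For $d\in\mathbb R^p$ and $t\in Z$, let $d\otimes t\in Z^p$ be the vector whose entries are $t$ multiplied by the coordinates of $d$. Define
$$E_it=(\tilde d_i\otimes t,\epsilon_i),\qquad C=\operatorname{conv}\bigcup_{i=1}^mE_i(D).$$
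The set $C$ is the convex hull of finitely many weakly compact convex sets, so it is closed and bounded. Let $\pi$ be a continuous linear left inverse of $t\mapsto(\tilde d_{j_0}\otimes t,0)$ that vanishes on the second summand, followed by $P_D$. Then $\pi E_{j_0}t=t$ for $t\in D$.

Put
$$
M_{ij}x=K_{ij}x-\delta_{ij}(0,\Lambda\epsilon_i)+\varepsilon\,\delta_{ii_0}\delta_{jj_0}\big(\tilde d_{i_0}\otimes g(\pi x),0\big). \tag{3.12}
$$
The last term has Lipschitz constant $O(\varepsilon)$, uniformly in $g$. The point $(a_{i_0j_0},b_{i_0j_0})$ is interior to $S_{i_0j_0}$. By (3.11), we can therefore fix $\varepsilon>0$, independently of $g$ and $\Lambda$, so that every $M_{ij}$ has profile $S_{ij}$.

*Step 4. For large $\Lambda$, every solution satisfies $x^i\in E_i(D)$.*

The $i$th inequality of (1.3) says that $x^i$ minimizes the functional $y\mapsto\langle(\mathbf M\mathbf x)^i,y\rangle$ over $C$. Apart from the term containing $\Lambda$, the absolute value of this functional on $C$ is at most a constant $\kappa_3$ independent of $\mathbf x$, $g$ and $\Lambda$.

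Fix $\Lambda>2\kappa_3$. The functional is at most $\kappa_3-\Lambda<-\kappa_3$ on $E_i(D)$, and at least $-\kappa_3$ on each $E_l(D)$ with $l\ne i$. Thus its minimizers over $C$ are exactly its minimizers over $E_i(D)$.

It follows that $\mathbf x$ solves (1.3) if and only if $x^i=E_it_i$ for all $i$, with $t_i\in D$ and
$$
\Big\langle\sum_{j\in J}\tilde Q_{ij}t_j+\varepsilon\delta_{ii_0}\|\tilde d_{i_0}\|^2g(t_{j_0}),\ t-t_i\Big\rangle\ge0\qquad\forall t\in D,\ i\in J. \tag{3.13}
$$

*Step 5. In (3.13), all the $t_j$ with $j\in J$ coincide.*

Put $y_j=t_j-t_{i_0}$ for $j\in J$, and $y_j=0$ otherwise. Let $J'=\{j:y_j\ne0\}\subset J\setminus\{i_0\}$. For $i\in J'$, take $t=t_{i_0}$ in (3.13). The row sums in (3.10) vanish, so $\langle\sum_j\tilde Q_{ij}y_j,y_i\rangle\le0$. Therefore
$$
\Big\langle\sum_jh_{ij}\otimes y_j,\ d_i\otimes y_i\Big\rangle=\Big\langle\sum_jQ_{ij}y_j,y_i\Big\rangle\le\nu_i\|y_i\|^2<0.
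$$
Each pair $(d_j\otimes y_j,h_{ij}\otimes y_j)$ is $S_{ij}$-admissible. If $J'$ were nonempty, these pairs would form an obstruction with support strictly smaller than $J$. Hence $J'=\emptyset$.

When all the $t_j$ with $j\in J$ coincide, (3.10) reduces (3.13) to the statement that their common value belongs to $\mathrm{VI}(D,g)$. This proves (3.9). $\square$

By an *evaluation algorithm* we mean an arbitrary rule of the following form. At stage $n$ it chooses a point of $C$, receives the values of all the $M_{ij}$ at that point, and outputs some $\mathbf x_n\in H^m$. Its choices may depend on $C$, the profiles, all values received so far and a random seed. We require only that, for each network, the query points and outputs are random variables. A method that makes finitely many evaluations per iteration has this form, since it may repeat its outputs.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, take $Z=\ell^2$, so that $H$ is isometric to $\ell^2$. Let $C$, $J$ and $E_i$ be as in that theorem.*

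1. *For every closed set $Y\subset D$, including the empty set, some network on $C$ with the given profiles has solution set $\{(E_1t,\dots,E_mt):t\in Y\}$.*
2. *Fix an evaluation algorithm, an index $i\in J$ and an integer $N\ge2$. There is a network on $C$ with the given profiles and exactly one solution $\mathbf x^*$ such that*
$$\Pr(x_n^i\rightharpoonup x^{*i})\le1/N.$$
*In particular, every deterministic algorithm fails on some uniquely solvable network.*

*Proof.* Let $f_1,f_2,\dots$ be the standard basis of $\ell^2$.

*Step 1. Prescribing the solution set.*

For $t=(t_1,t_2,\dots)\in D$, put
$$g_0(t)=t-(1-\|t\|^2,t_1,t_2,\dots).$$
This map is $4$-Lipschitz and bounded by $3$. We claim that $\mathrm{VI}(D,g_0)=\emptyset$.

A solution with $\|t\|<1$ would satisfy $g_0(t)=0$. All its coordinates would then equal $1-\|t\|^2>0$, which is impossible. A solution with $\|t\|=1$ would satisfy $g_0(t)=-st$ for some $s\ge0$. Then $(1+s)t=(0,t_1,t_2,\dots)$, which forces $t=0$. This proves the claim.

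For a $7$-Lipschitz function $\varphi:D\to[0,1]$, Theorem 3.2 applies to $g=\varphi g_0/25$, and
$$\mathrm{VI}(D,g)=\{t:\varphi(t)=0\}.$$
We call the resulting network the *instance $\varphi$*. Part 1 follows by taking $\varphi=\min\{1,\operatorname{dist}(\cdot,Y)\}$, with $\varphi\equiv1$ when $Y=\emptyset$.

*Step 2. A local modification of $\varphi$.*

Write $B(c,r)$ for a closed ball. The balls
$$B\big(c+\tfrac r2f_l,\tfrac r4\big),\qquad l\ge1,$$
are pairwise disjoint and lie in $B(c,r)$. We call them the *sites* of $B(c,r)$.

Suppose that $B(c,r)\subset D$ and that $\varphi=r$ on a site $W$ with centre $c'$. To *lower $\varphi$ on $W$* is to replace it there by
$$\max\{r/8,\ 7\|t-c'\|-3r/4\}.$$
This function is at most $r$ on $W$ and equals $r$ on the boundary of $W$. So the modification preserves positivity and the Lipschitz constant $7$. The new function equals $r/8$ on the *new ball* $B(c',r/8)$.

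*Step 3. Construction of the instance.*

For $k=1,\dots,N$, put $c_k=k/(2N)$ and $I_k=(c_k-\frac1{4N},c_k+\frac1{4N})$. Put $r_0=1/(8N)$, and call $B(c_kf_1,r_0)$ the $k$th *root*. The intervals $I_k$ are disjoint. The $k$th root lies in $D$, and its points have first coordinate in $I_k$. Choose a continuous linear functional $\ell$ on $H^m$, depending only on the $i$th component, such that $\ell(E_1t,\dots,E_mt)=t_1$.

Start with $\varphi_0\equiv r_0$. For each $k$ we maintain a *current ball*, which is initially the $k$th root. Given $\varphi_{n-1}$, consider the algorithm on the instance $\varphi_{n-1}$ and make the following choices.

- Let $k_n$ be the least $k$ for which $\Pr(\ell(\mathbf x_n)\in I_k)\le1/N$. Such a $k$ exists because the intervals are disjoint.
- Choose a previously unused site $W_n$ of the current ball of index $k_n$ such that the event
$$\mathcal E_n=\{\pi\text{ maps one of the first }n\text{ query points into }W_n\}$$
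has probability at most $2^{-n}$. This is possible because the corresponding probabilities for the infinitely many disjoint sites sum to at most $n$.
- Lower $\varphi_{n-1}$ on $W_n$ to obtain $\varphi_n$. Make the new ball current for the index $k_n$. For every $k>k_n$, reset the current ball to the $k$th root.

On each unused site of a current ball, the function equals the radius of that ball, so every step is legitimate. The functions $\varphi_n$ decrease to a $7$-Lipschitz function $\varphi:D\to[0,1]$.

*Step 4. The instance $\varphi$ has exactly one solution.*

Group the sites $W_n$ into chains. A chain consists of the sites chosen for one index during a maximal period in which that index is not reset. Within a chain the sites are nested, and their radii decrease by a factor of $8$. Sites in different chains are disjoint.

Let $k^*=\liminf k_n$. Indices below $k^*$ are chosen finitely often, and indices above $k^*$ are reset infinitely often. Hence exactly one chain is infinite, and its index is $k^*$. Its sites shrink to a point $t^*$ with $\varphi(t^*)=0$ and $t_1^*\in I_{k^*}$.

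Any other point $t$ lies in only finitely many $W_n$, so $\varphi(t)=\varphi_n(t)>0$ for large $n$. By Step 1, there is a unique solution $\mathbf x^*$, and $\ell(\mathbf x^*)\in I_{k^*}$.

*Step 5. The probability of convergence is at most $1/N$.*

Use the same random seed for all instances. Fix $n$, and suppose that none of the events $\mathcal E_l$ with $l\ge n$ occurs. By induction on $l$, the first $n$ queries and answers are the same for all the instances $\varphi_{l-1}$ with $l\ge n$. The images of these queries under $\pi$ avoid every $W_l$ with $l\ge n$. Hence $\varphi=\varphi_{n-1}$ at these images, and the $n$th outputs on the instances $\varphi$ and $\varphi_{n-1}$ agree.

On the instance $\varphi$ we therefore have
$$\Pr(\ell(\mathbf x_n)\in I_{k_n})\le1/N+2^{1-n}.$$
If $x_n^i\rightharpoonup x^{*i}$, then $\ell(\mathbf x_n)\in I_{k^*}$ for all large $n$. Fatou's lemma, applied along the stages with $k_n=k^*$, completes the proof. $\square$

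**Theorem 3.4.** *Assume (N1)–(N3), let $H=\ell^2$, and consider all networks with profiles $S_{ij}$ on nonempty closed convex sets $C\subset H$. The following statements are equivalent.*

- (a) *Condition (W) holds.*
- (b) *There is no obstruction.*
- (c) *The solution set is always convex.*
- (d) *A solution exists whenever $C$ is bounded.*
- (e) *For every $C$, some deterministic evaluation algorithm converges strongly to a solution of every solvable network on $C$.*
- (f) *For every $C$, there are an evaluation algorithm and a number $p_0>0$ such that, on every uniquely solvable network on $C$, the outputs converge weakly to the solution with probability at least $p_0$.*

*Proof.* Lemma 2.5 shows that (a) and (b) are equivalent. Under (a), the mapping $\mathbf M$ is monotone and Lipschitz, so Lemma 2.4 gives (c) and (d).

Theorem 3.1, with $k=m$, $F=0$, $T_i=I$ and constant $f$, shows that (a) implies (e). Here $L$ can be chosen from the profiles and the weights alone. Clearly (e) implies (f).

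If (b) fails, Theorem 3.3 refutes (c), (d) and (f). For (c) and (d), take $Y$ to be a two-point set and the empty set, respectively. $\square$

We now return to the system (1.1).

**Corollary 3.5.** *Let $A,B$ have profiles $S_A,S_B$. Let $F$, $\{T_i\}$ and $f$ be as in Theorem 3.1, with $K=C$. Suppose that the set $\Omega=\bigcap_i\operatorname{Fix}(T_i)\cap\mathrm{EP}(F)\cap\operatorname{Fix}(G)$ is nonempty.*

1. *Assume (1.5), and choose $w>0$ such that $(1,w)$ are weights as in Lemma 2.6. Put*
$$L=1+\max\{w^{-1/2}\max|z_A|,\ w^{1/2}\max|z_B|\}.$$
*Apply (3.2), under (i)–(iii), with $k=1$, $\tau\in(0,1/L)$ and*
$$\mathbf M(x,z)=(\lambda Az+x-z,\ \mu Bx+z-x).$$
*Then $x_n\to x^*=P_\Omega f(x^*)$ and $z_n\to y^*=P_C(x^*-\mu Bx^*)$ strongly, and $(x^*,y^*)$ solves (1.1).*
2. *Suppose that (1.5) fails, that each of $S_A,S_B$ is scalar or solid, and that at least one is solid. Then there is a bounded closed convex set $C\subset\ell^2$ on which no evaluation algorithm converges weakly to $x^*$ for all uniquely solvable systems (1.1) with these profiles.*

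*Proof.* For (1.1), we have $\Gamma=\operatorname{Fix}(G)$. The stated $L$ is a Lipschitz constant of $\mathbf M$ for the norm $(\|x\|^2+w\|z\|^2)^{1/2}$. Part 1 therefore follows from Lemma 2.6 and Theorem 3.1.

In part 2, assumptions (N1) and (N2) hold. By the proof of Lemma 2.6, there is an obstruction, and every obstruction has support $\{1,2\}$. The constant terms in $M_{11}$ and $M_{22}$ can be moved into $A$ and $B$ without changing the profiles or the solutions. Now apply Theorem 3.3 with $i=1$. $\square$

**Remark 3.6.** Under (1.2), we have $|z_A|,|z_B|\le1$. Thus Corollary 3.5 applies with $w=1$ and any $\tau\in(0,1/2)$. It gives the limit obtained in [1, Theorem 3.1], for every $\rho<1$ and without the summability conditions on $\{\sigma_n\}$ and $\{r_n\}$ or the lower bound on $\sigma_n$.

Outside (1.2), the inner step of [1] has to be changed. Take $C=H=\mathbb R$, $A=I$, $B=0$, $F=0$, $f=0$, $T_i=-I$ and $\sigma_n=1$. The scheme of [1] becomes
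$$x_{n+1}=\big[\beta_n+(1-\beta_n)(1-\alpha_n)(\lambda-1)\big]x_n,$$
which diverges for $\lambda>2$ and $x_1\ne0$. In contrast, (1.5) holds for every $\lambda>0$, with $\mathcal G_A=\{1\}$ and $\mathcal G_B=\{0\}$.

The criterion has a closed form for strongly monotone Lipschitz mappings.

**Corollary 3.7.** *Let $S_A$ describe the $\eta_A$-strongly monotone, $L_A$-Lipschitz mappings, where $0\le\eta_A<L_A$, and define $S_B$ in the same way. Assume that $\lambda\eta_A\le1$ and $\mu\eta_B\le1$. Put*
$$c_A=1-\lambda\eta_A+i\lambda\sqrt{L_A^2-\eta_A^2},\qquad c_B=1-\mu\eta_B+i\mu\sqrt{L_B^2-\eta_B^2}.$$
*Then (1.5) is equivalent to*
$$|c_A||c_B|+\operatorname{Re}(c_A\bar c_B)\le2. \tag{3.14}$$

*Proof.* Necessity follows from $c_A\in\mathcal Z_A$ and $\bar c_B\in\mathcal Z_B$.

For sufficiency, let $z=1-\lambda\zeta\in\mathcal Z_A$. Then $\operatorname{Re}z\le\operatorname{Re}c_A$ and $|\operatorname{Im}z|\le\operatorname{Im}c_A$. If $\operatorname{Re}z<0$, then also $|z|\le\lambda|\zeta-\eta_A|\le\operatorname{Im}c_A$. For $\phi\in[-\pi,\pi]$ and $\phi'=\min\{|\phi|,\pi/2\}$, these bounds give
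$$\operatorname{Re}(ze^{-i\phi})\le\operatorname{Re}(c_Ae^{-i\phi'}).$$
The same holds for $B$. In (2.4), the maximum can be attained with both factors nonnegative. It is therefore no larger than the corresponding maximum for $c_A,c_B$, and (3.14) implies (2.2). $\square$

For example, take $\eta_A=1$, $\eta_B=2$, $L_A=L_B=\sqrt5$, $\lambda=1$ and $\mu=1/10$. The left side of (3.14) is $\sqrt{2.6}+0.2<2$, so (3.2) converges. The best inverse strong monotonicity constant for this class of $A$ is $\alpha=1/5$, so $\lambda=5\alpha$. Moreover, $G$ can have Lipschitz constant $\sqrt{2.6}>1$. At the other extreme, if $\eta_A=\eta_B=0$, then (3.14) fails for all $\lambda,\mu>0$. Thus monotonicity and Lipschitz continuity alone never suffice, however small $\lambda$ and $\mu$ are.

The criterion is also explicit for inverse-strongly monotone couplings on any strongly connected directed graph.

**Corollary 3.8.** *Let $(p_{ij})$ be an irreducible stochastic matrix with zero diagonal and stationary distribution $(\pi_i)$. Let $\lambda_{ij},\alpha_{ij}>0$, and consider the networks*
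$$x^i=P_C\Big(\sum_jp_{ij}(x^j-\lambda_{ij}A_{ij}x^j)\Big),\qquad i=1,\dots,m,$$
*in which $A_{ij}$ is $\alpha_{ij}$-inverse-strongly monotone. Then (N1)–(N3) hold, and (W) is equivalent to*
$$\sum_{i,j}\pi_ip_{ij}\Big(2-\frac{\lambda_{ij}}{\alpha_{ij}}\Big)(t_i-t_j)^2\ge0\qquad\forall t\in\mathbb R^m. \tag{3.15}$$

*Proof.* Here $M_{ii}=I$ and $M_{ij}=p_{ij}(\lambda_{ij}A_{ij}-I)$ for $i\ne j$, so (N1)–(N3) are immediate. Put $a_{ij}=\lambda_{ij}/\alpha_{ij}$. The values of a configuration are
$$\nu_i=\|d_i\|^2-\sum_jp_{ij}\langle d_j-k_{ij},d_i\rangle,\qquad\text{where }\ \langle k_{ij},d_j\rangle\ge\|k_{ij}\|^2/a_{ij}.$$
Completing the square gives $\langle k_{ij},d_i\rangle\ge-a_{ij}\|d_i-d_j\|^2/4$. By stationarity,
$$\sum_i\pi_i\nu_i\ge\frac14\sum_{i,j}\pi_ip_{ij}(2-a_{ij})\|d_i-d_j\|^2. \tag{3.16}$$
Applying (3.15) coordinatewise gives (W) with $w=\pi$.

Conversely, assume (W). For real $d_i$ and $k_{ij}=0$, the quadratic form $\sum w_i\nu_i$ is nonnegative and vanishes at $d=(1,\dots,1)$. Its gradient vanishes there, so $w_j=\sum_iw_ip_{ij}$ for all $j$. Thus $w$ is a multiple of $\pi$.

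Now take $d_j=\exp(\sqrt{-1}\,\varepsilon t_j)\in\mathbb C$ and $k_{ij}=a_{ij}(d_j-d_i)/2$. These vectors are admissible, and they give equality in (3.16). Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ proves (3.15). $\square$
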